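\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A converse passivity theorem for lossless power networks,
with application to frequency shaping under ramp limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequency shaping removes the frequency Nadir by letting grid-forming inverters cancel the turbine dynamics. Its guarantees are small-signal, yet severe disturbances drive governors into their ramp limits. We determine what plug-and-play stability requires in that regime, for lossless networks with fixed voltage magnitudes and sinusoidal power flows. Our main result is a converse passivity theorem in which the adversary is a power network. A nonlinear device with inertia, damping, and a well-posed periodic response is free of periodic oscillations on every network of ordinary machines and loads if and only if it is passive on periodic signals. If it is not, some large network has a periodic orbit, not claimed to be attracting, on which all line angles are arbitrarily small. For first-order governors with deadbands and symmetric ramp limits, and for the inverters that cancel them, we obtain an explicit condition: every trajectory that keeps synchronism settles if the steady-state and instantaneous gains of each bus differ by a factor less than $3+2\sqrt2$. This constant is sharp when the governor headroom is wide enough, whereas with linearized power flows any positive gains suffice. We also show that inverters which replicate the nonlinear governors give a first-order step response at every bus, up to an error that vanishes uniformly in time as the coupling grows.
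\end{abstract}

\section{Introduction}

Storage units can change their output much faster than turbines, so they can cover the power that a turbine has yet to deliver after a contingency. Frequency shaping control~\cite{storage} does this in such a way that the aggregate frequency becomes first-order and has no Nadir. Jiang, Bernstein, Vorobev, and Mallada~\cite{source} realized the idea with grid-forming inverters and proved a plug-and-play guarantee: if the damping of each inverter exceeds the turbine gain that it cancels, the system is stable on any lossless network. Later work addresses weak coupling~\cite{poolla,rootlocus} and the allocation of control effort~\cite{lyu}.

The guarantee in~\cite{source} concerns linear turbines and linearized power flows. The decentralized criteria in~\cite{pates,gorbunov,hallinan} are likewise small-signal. After a large contingency, however, governors run at their ramp limits, and Nadir constraints for operation and planning are often derived on that basis~\cite{chavez,zou}. For nonlinear governors on nonlinear networks, the standard stability results ask for a droop gain that is small relative to the damping~\cite{zhao} or, more generally, for passive buses~\cite{kasis}. These conditions are only sufficient. Converse passivity theorems~\cite{colgate,khong} do not show that they are needed, because those theorems let the adversary choose an arbitrary passive system. A grid of masses and sinusoidal couplings is far more special, and at small line angles it is almost linear. Hence it has been unclear whether large-signal passivity is a real requirement of plug-and-play operation or an artifact of the proofs.

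We show that it is a real requirement, for lossless networks with fixed voltage magnitudes. We first extend frequency shaping to first-order governors with deadbands, headroom limits, and ramp limits. For steps at buses with inertia, every bus of a tightly-connected network then stays close to the first-order response for all time (Theorem~\ref{thm:shape}). We then prove our main result: a device with a well-posed periodic response admits no periodic oscillation on any network of machines and loads exactly when it is passive on periodic signals (Theorem~\ref{thm:converse}). To our knowledge, no earlier converse for nonlinear devices restricts the adversary to power networks. We next find the resulting threshold for ramp-limited governors and frequency shaping inverters, which is sharp when the headroom is wide enough (Theorem~\ref{thm:sharp}). With symmetric ramp limits, it raises the inverter damping required in~\cite{source} by the factor $(1+\sqrt2)/2$, and it also constrains the generators. We finally show that linearized power flows miss this threshold entirely (Theorem~\ref{thm:linear}).

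Several of our tools come from other areas. Energy functions built from time derivatives are known as $\delta$-passivity or Krasovskii passivity~\cite{fox,kawano}, and one of our storage functions follows a construction for Duhem hysteresis~\cite{duhem}. Our constant is a relative of the $L_2$ gain $\sqrt2$ of a rate limiter~\cite{megretski}. The transfer of energy between harmonics by a lossless nonlinear element is the principle of parametric frequency conversion~\cite{manley}.

\section{Power System Model}

The network is a connected graph with buses $i\in\mathcal N$ and lines $\{i,j\}\in\mathcal E$. Bus $i$ has angle $\theta_i$, frequency deviation $\omega_i=\dot\theta_i$, and a constant power injection $p_i$. The differences $\theta_{ij}:=\theta_i-\theta_j$, $\{i,j\}\in\mathcal E$, are the \emph{line angles}.

\subsubsection{Bus Dynamics}
Each bus obeys
\begin{equation}\label{eq:bus}
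m_i\dot\omega_i+d_i\omega_i+c_ix_i=p_i-p_{\mathrm e,i},\qquad d_i>0,
\end{equation}
where $p_{\mathrm e,i}$ is the power sent into the network. Load buses have $m_i=c_i=0$~\cite{bergen}. All other buses have $m_i>0$.

\paragraph{Generator Dynamics}
At a generator, $c_i=r_{\mathrm t,i}^{-1}$ is the inverse droop coefficient and $x_i$ is the normalized governor state,
\begin{equation}\label{eq:gov}
\dot x_i=g_i\bigl(\phi_i(\omega_i)-x_i\bigr),\qquad
g_i(e):=\max\bigl\{-R_i^-,\min\{e/\tau_i,R_i^+\}\bigr\}.
\end{equation}
Here $\tau_i>0$ is the turbine time constant and $R_i^\pm\in(0,\infty)$ are the ramp limits. Their asymmetry is
\[
\kappa_i:=\max\{R_i^+/R_i^-,\,R_i^-/R_i^+\}\ge1 .
\]
The function $\phi_i$ is nondecreasing and $1$-Lipschitz with $\phi_i(0)=0$, which covers deadbands and headroom limits. We take $x_i(0)$ in the range of $\phi_i$.

\paragraph{Inverter Dynamics}
A grid-forming inverter sets its frequency from its measured power according to \eqref{eq:bus}, with $c_i=-\rho_i\le0$. Its state $x_i$ is a software replica of a governor \eqref{eq:gov}, driven by the local frequency. Without deadband and limits, this is the control law of~\cite{source}. An inverter may also share a bus with the generator that it replicates. If the two states are initialized equally, they coincide and the coefficients add. We therefore allow $c_i$ of either sign, and we drop $x_i$ when $c_i=0$.

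\subsubsection{Network Dynamics}
Lines are lossless and voltage magnitudes are fixed, so that
\begin{equation}\label{eq:ac}
p_{\mathrm e,i}(\theta)=\sum_{j:\{i,j\}\in\mathcal E}B_{ij}\sin\theta_{ij},\qquad B_{ij}=B_{ji}>0 .
\end{equation}
The Jacobian $L(\theta)$ of \eqref{eq:ac} is the Laplacian with weights $B_{ij}\cos\theta_{ij}$. For comparison we also use the linearization at a point $\theta^0$ whose line angles lie in $(-\pi/2,\pi/2)$:
\begin{equation}\label{eq:dc}
p_{\mathrm e}=p_{\mathrm e}(\theta^0)+L_{\mathrm B}(\theta-\theta^0),\qquad L_{\mathrm B}:=L(\theta^0).
\end{equation}

\subsubsection{Closed-Loop Dynamics}
The closed loop is globally Lipschitz, so its trajectories exist for all time. We call $d_i$ the \emph{instantaneous gain} and $d_i+c_i$ the \emph{steady-state gain} of bus $i$. For buses of the form \eqref{eq:bus}--\eqref{eq:gov} we always assume
\begin{equation}\label{eq:small}
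d_i+c_i>0,
\end{equation}
which is the small-signal stability condition of~\cite{source}. Each map $\omega\mapsto d_i\omega+c_i\phi_i(\omega)$ then has slope at least $\underline d_i:=\min\{d_i,d_i+c_i\}>0$. Hence there is a unique $\omega^*$ with
\begin{equation}\label{eq:sync}
\sum_{i}\bigl(d_i\omega^*+c_i\phi_i(\omega^*)\bigr)=\sum_{i}p_i .
\end{equation}
A trajectory \emph{keeps synchronism} if its line angles are bounded. It \emph{settles} if $\omega_i(t)\to\omega^*$ for all $i$.

\section{Frequency Shaping Control under Ramp Limits}

In this section, we show that inverters which replicate the nonlinear governors recover the first-order response. The design is as follows.

\begin{ass}[Matching of governors]\label{ass:match}
The buses with $c_i\ne0$ are partitioned into groups. Within each group, all buses have the same $\phi_i$ and $g_i$, and the $c_i$ sum to zero.
\end{ass}

Thus each governor may be cancelled by one inverter or shared among several. The analysis rests on two inequalities between $\dot\omega$ and $\dot x$.

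\begin{lem}[Rate inequalities]\label{lem:rate}
Consider \eqref{eq:gov} with a $C^1$ input $\omega$, and omit the index $i$. Let $e:=\phi(\omega)-x$ and
\[
G:=\int_0^e g(s)\,ds,\qquad
H:=\int_{-\infty}^{\omega}[g(\phi(s)-x)]_+\,ds+\int_{\omega}^{\infty}[-g(\phi(s)-x)]_+\,ds .
\]
Then $H\ge G\ge0$, both vanish when $e=0$, and both are locally Lipschitz in time. Almost everywhere,
\begin{equation}\label{eq:rate}
\dot G\le\tfrac12(\dot\omega^2-\dot x^2),\qquad \dot H\le\dot\omega\dot x .
\end{equation}
\end{lem}

\begin{proof}
Since $\phi$ is $1$-Lipschitz, $\dot G=\dot x\dot e\le|\dot x||\dot\omega|-\dot x^2$, which gives the first inequality.

On a bounded time interval, $(\omega,x)$ stays in $I\times\phi(I)$ for some compact interval $I$. Only $s\in I$ contributes to $H$, so $H$ is Lipschitz on this set. Moreover, $\partial_\omega H=g(e)=\dot x$. If $\dot x>0$, the second integral vanishes locally and the first is nonincreasing in $x$, so the motion of $x$ does not increase $H$. The case $\dot x<0$ is symmetric, and for $\dot x=0$ the motion of $x$ contributes nothing. This gives the second inequality.

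If $e\ge0$, then $\phi(\omega-s)-x\ge e-s$ for $s\ge0$, so $H\ge\int_0^eg(e-s)\,ds=G$. The case $e\le0$ is symmetric. If $e=0$, both integrands in $H$ vanish by monotonicity.
\end{proof}

Differentiating \eqref{eq:bus} gives
\begin{equation}\label{eq:diff}
m_i\ddot\omega_i+d_i\dot\omega_i+c_i\dot x_i=-(L\omega)_i ,
\end{equation}
where $L=L(\theta)$ under \eqref{eq:ac} and $L=L_{\mathrm B}$ under \eqref{eq:dc}. Define
\[
E:=\tfrac12\sum_im_i\dot\omega_i^2+\tfrac12\omega^TL\omega+\sum_{c_i>0}c_iH_i+\sum_{c_i<0}|c_i|G_i .
\]
Multiply \eqref{eq:diff} by $\dot\omega_i$ and sum over $i$. By \eqref{eq:rate}, which also implies $\dot\omega\dot x+\dot G\le\dot\omega^2$, we get
\begin{equation}\label{eq:E}
\dot E\le-\sum_i\underline d_i\dot\omega_i^2-\tfrac12\sum_{\{i,j\}\in\mathcal E}B_{ij}\sin\theta_{ij}\,(\omega_i-\omega_j)^3 .
\end{equation}
Under \eqref{eq:dc}, the cubic term is absent.

\begin{thm}[Frequency shaping with nonlinear governors]\label{thm:shape}
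Let \eqref{eq:small} and Assumption~\ref{ass:match} hold. Let the system rest at $\theta^0$ with $\omega=0$ and $x=0$, and apply a step $u$ to the injections of buses with $m_i>0$. Put $a:=\sum_im_i>0$, $b:=\sum_id_i$, and
\[
\omega_{\mathrm c}(t):=\frac{\sum_iu_i}{b}\bigl(1-e^{-bt/a}\bigr).
\]
\begin{itemize}
\item[(i)] Under the linearized flows \eqref{eq:dc}, for all $i$ and $t\ge0$,
\[
|\omega_i(t)-\omega_{\mathrm c}(t)|\le3\Bigl(\frac{2}{\lambda_2}\sum_{m_j>0}\frac{u_j^2}{m_j}\Bigr)^{1/2},
\]
where $\lambda_2$ is the smallest positive eigenvalue of $L_{\mathrm B}$.
\item[(ii)] Under the flows \eqref{eq:ac}, multiply all $B_{ij}$ and the pre-disturbance injections by $\mu$, keeping $\theta^0$, $u$, and the bus parameters fixed. Then $\sup_{i,\,t\ge0}|\omega_i(t)-\omega_{\mathrm c}(t)|=O(\mu^{-1/2})$ as $\mu\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
Suppose that $|\omega_i-\omega_j|\le\Delta$ on $[0,t]$ for all $i,j$. Within a group, $x_i-x_j$ cannot increase while it exceeds $\Delta$, so $|x_i-x_j|\le\Delta$. Hence
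\[
\Bigl|\sum_ic_ix_i\Bigr|\le\Delta\sum_{c_i<0}|c_i|\le b\Delta .
\]
Let $\omega_{\mathrm{CoI}}:=\sum_im_i\omega_i/a$. Summing \eqref{eq:bus} gives $|a\dot\omega_{\mathrm{CoI}}+b\omega_{\mathrm{CoI}}-\sum_iu_i|\le2b\Delta$. Thus $|\omega_{\mathrm{CoI}}-\omega_{\mathrm c}|\le2\Delta$, and
\begin{equation}\label{eq:3D}
|\omega_i-\omega_{\mathrm c}|\le3\Delta\quad\text{on }[0,t].
\end{equation}

(i) By \eqref{eq:E}, $\omega^TL_{\mathrm B}\omega\le2E(0)=\sum_ju_j^2/m_j$. Since $(\omega_i-\omega_j)^2\le2\omega^TL_{\mathrm B}\omega/\lambda_2$, the claim follows from \eqref{eq:3D}.

(ii) Fix $\alpha<\pi/2$ larger than all $|\theta^0_{ij}|$, and work on the maximal time interval on which all $|\theta_{ij}|<\alpha$. Below, $C$ denotes constants independent of $t$ and of $\mu\ge1$. Put
\[
Q:=\omega^TL(\theta)\omega,\qquad \tilde\omega_i:=\omega_i-\omega_{\mathrm{CoI}},\qquad Y(t):=\max_{[0,t]}E+\int_0^t|\dot\omega|^2 .
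\]
Then $|\tilde\omega|^2\le CQ/\mu$, and the cubic term in \eqref{eq:E} is at most $C\mu^{-1/2}Q^{3/2}$. Also $\int_0^t\dot x_i^2\le\int_0^t\dot\omega_i^2$ by \eqref{eq:rate}. Multiplying \eqref{eq:diff} by $\tilde\omega_i$, summing, and integrating the inertial term by parts gives
\[
\int_0^tQ\le CY+C\Bigl(Y\int_0^tQ\Bigr)^{1/2},
\]
so $\int_0^tQ\le CY$. Integrating \eqref{eq:E} now yields $Y\le C(E(0)+\mu^{-1/2}Y^{3/2})$. The function $Y$ is continuous and $Y(0)=E(0)$ does not depend on $\mu$. Hence $Y\le C$ for large $\mu$, and \eqref{eq:3D} holds with $\Delta=C\mu^{-1/2}$.

It remains to show that the time interval is infinite. The quantities $\omega_i$, $x_i$, and $m_i\dot\omega_i$ are bounded by $C$, so $|p_{\mathrm e}(\theta)-p_{\mathrm e}(\theta^0)|\le C$ by \eqref{eq:bus}. This difference equals $\bar L(\theta-\theta^0)$ for a Laplacian $\bar L$ with weights at least $\mu B_{ij}\cos\alpha$. The line angles therefore stay within $O(1/\mu)$ of their initial values and never reach $\pm\alpha$.
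\end{proof}

\begin{rem}[Why the replica is nonlinear]
Place a generator with $\phi(\omega)=\omega$ and an inverter with the linear replica $\sigma\dot z=\omega-z$ at one bus. Then $a\dot\omega+(b-\rho)\omega+cx+\rho\sigma\dot z=u$ with $b>\rho$. Let $u>0$, and suppose that $\omega$ never exceeds its equilibrium value $\omega_\infty$. Integrating up to $t=\omega_\infty/R^+$ and using $x\le R^+t$ gives $c\,\omega_\infty\le2R^+(a+\rho\sigma)$. So every fixed linear tuning overshoots for large enough steps.
\end{rem}

\section{Stability Analysis}

Theorem~\ref{thm:shape}(ii) fixes the disturbance and then strengthens the network. A plug-and-play guarantee must instead hold on every network. In this section, we find what that requires, first for general devices and then for \eqref{eq:bus}--\eqref{eq:gov}. We write $\avg{\cdot}$ for the mean over a period.

\begin{defi}[Device]\label{def:device}
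A device is a bus $m\dot\omega+d\omega+\chi=p-p_{\mathrm e}$ with $m,d>0$, where $\chi$ is the output of a time-invariant system driven by $\omega$ whose periodic response is well posed in the following sense. For each $T>0$ and each continuous $T$-periodic $\omega$, the system has exactly one $T$-periodic trajectory, with output $\mathcal X(\omega)$. For each $T$, the map $\mathcal X$ is continuous in the supremum norm and sends bounded sets to sets bounded in $C^1$.
\end{defi}

\begin{defi}[Cyclic passivity, cf.~\cite{hill}]
A device is cyclically passive if, for all continuous periodic $\omega$,
\[
J(\omega):=\bigl\langle(\omega-\avg{\omega})\,(d\omega+\mathcal X(\omega))\bigr\rangle\ge0 .
\]
\end{defi}

\begin{defi}[Host network and oscillation]
A host network for a device is a connected network with flows \eqref{eq:ac} and constant injections, with the device at bus $0$ and at least one other bus. All other buses are plain machines or loads, i.e., they obey \eqref{eq:bus} with $c_i=0$. An oscillation is a trajectory whose line angles, frequencies, and internal states have a common period, and whose frequencies are not all constant.
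\end{defi}

Note that an oscillation keeps synchronism. We will build host networks from \emph{chains}. A chain is a path of $N$ lines of equal weight $B$, whose interior buses are loads with damping $\eta$ and no injection.

\begin{lem}[Chains]\label{lem:chain}
Fix $N$, $B$, $\Lambda$, and $\epsilon'<1$. Let the end angles $\vartheta_0,\vartheta_N$ of a chain be $T$-periodic and $C^1$, with derivatives bounded by $\Lambda$ and $|\vartheta_0-\vartheta_N|\le N\epsilon'$. For small $\eta$, the interior angles have a $T$-periodic solution that depends continuously on the end angles. On it, every line angle equals $(\vartheta_0-\vartheta_N)/N+O(\eta)$, uniformly over such end angles.
\end{lem}

\begin{proof}
Extend the sine from $[-1,1]$ by its tangent lines to a function $f$, whose slope lies in $[\frac12,1]$. Consider
\[
\eta\dot\vartheta_j=B\bigl[f(\vartheta_{j-1}-\vartheta_j)-f(\vartheta_j-\vartheta_{j+1})\bigr],\qquad0<j<N .
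\]
The difference $\delta$ of two solutions has $\delta_0=\delta_N=0$ and satisfies $\eta\frac{d}{dt}|\delta|^2\le-B\sum_j(\delta_{j-1}-\delta_j)^2$. The period map is thus a uniform contraction. So there is a unique periodic solution, which attracts all others and depends continuously on the end angles.

The system is cooperative, and the functions
\[
\Bigl(1-\frac jN\Bigr)\vartheta_0+\frac jN\vartheta_N\pm\frac{\eta\Lambda}{B}\,j(N-j)
\]
are a supersolution and a subsolution, because their second differences in $j$ equal $\mp2\eta\Lambda/B$. The periodic solution lies between them, which gives the estimate. For small $\eta$, its line angles lie in $[-1,1]$, where $f$ is the sine.
\end{proof}

We can now prove the main result.

\begin{thm}[Converse passivity theorem for power networks]\label{thm:converse}
A device has no oscillation on any host network if and only if it is cyclically passive.

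More precisely, let $J(\omega^\circ)<0$ and $\epsilon\in(0,1)$. Then some host network has an oscillation with
\[
|\omega_0(t)-\omega^\circ(t)|<\epsilon\quad\text{and}\quad|\theta_{ij}(t)|<\epsilon\qquad\text{for all }t\text{ and all }\{i,j\}\in\mathcal E .
\]
This remains true if the network must also contain any given finite collection of other devices, each at its own bus.
\end{thm}

\begin{proof}
We begin with sufficiency. In an oscillation, all buses have the same mean frequency $\bar\omega$. Multiply each bus equation by $\omega_i-\bar\omega$, sum, and average. The terms due to inertia, injections, and lines have zero mean, which leaves
\[
J(\omega_0)+\sum_{i\ne0}d_i\avg{(\omega_i-\bar\omega)^2}=0 .
\]
If $J\ge0$, then $\omega_i\equiv\bar\omega$ for all $i\ne0$. The equation of a neighbor $j$ of bus $0$ then shows that $\sin\theta_{0j}$ is constant. So $\omega_0\equiv\bar\omega$ as well, a contradiction.

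For necessity, we assign one heavy machine to each harmonic of $\omega^\circ$. The device does positive total work on these machines, although it may do negative work on some of them. Nonlinear chains redistribute this work until every machine receives a positive share, which a positive damping can absorb.

\emph{Step 1: The target waveform.} Let $T$ be the period of $\omega^\circ$ and $\nu_k:=2\pi k/T$. Since $J$ is continuous, after an arbitrarily small uniform perturbation we may assume that
\[
\omega^\circ=\bar\omega+\dot\Theta,\qquad\Theta=\frac1K\sum_{k=1}^K\xi_k,\qquad\xi_k(t)=A_k\cos(\nu_kt+\psi_k),
\]
with $K\ge2$, all $A_k>0$, and $\sin(l\psi_k-k\psi_l)\ne0$ for $k\ne l$.

We subtract $\bar\omega t$ from all angles and absorb the constants $d_i\bar\omega$ into the injections. The injections at buses outside the chain interiors will be chosen last. It is therefore enough to satisfy the equations of those buses up to additive constants, which we indicate by $\doteq$. For a periodic $C^1$ function $z_0$, put
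\[
q(z_0):=m\ddot\Theta+d\dot\Theta+\mathcal X(\omega^\circ+\dot z_0),\qquad P_k:=-\frac1K\avg{q(0)\,\dot\xi_k}.
\]
Then $\sum_kP_k=-J(\omega^\circ)=:W>0$.

\emph{Step 2: Moving work between harmonics.} Let $k$ be odd and $l$ even, with $k,l$ coprime. Consider the flow
\begin{equation}\label{eq:mix}
F_{kl}:=B\sin\Bigl(\beta+\frac{\xi_k-\xi_l}{N}\Bigr)
\end{equation}
from $k$ to $l$. Since $F_{kl}(\dot\xi_k-\dot\xi_l)$ is the derivative of a periodic function, the work $\avg{F_{kl}\dot\xi_l}$ delivered to $l$ equals the work $\avg{F_{kl}\dot\xi_k}$ taken from $k$. We claim that it can be given any nonzero value.

Expand \eqref{eq:mix} in powers of $1/N$. The coefficient of $N^{-s}$ in $\avg{F_{kl}\dot\xi_l}$ is $B\sin^{(s)}(\beta)$ times a combination, with nonzero weights, of the means
\[
\Bigl\langle\xi_k^{\,i}\,\tfrac{d}{dt}\bigl(\xi_l^{\,j}\bigr)\Bigr\rangle,\qquad i+j=s+1,\quad i\ge0,\quad j\ge1 .
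\]
Such a mean vanishes unless its two factors share a nonzero harmonic. That harmonic must be a multiple of $kl$, which forces $i\ge l$ and $j\ge k$. The first possible order is thus $s=k+l-1$, which is even. At this order only $(i,j)=(l,k)$ contributes, and its mean is a nonzero multiple of $A_k^lA_l^k\sin(l\psi_k-k\psi_l)$. Hence
\[
\avg{F_{kl}\dot\xi_l}=BN^{-(k+l-1)}\bigl(C_{kl}\sin\beta+O(1/N)\bigr),\qquad C_{kl}\ne0 .
\]
For large $N$, the choices $\beta=\pm\epsilon/2$ give both signs, and $B>0$ then gives any magnitude. We also take $N$ so large that $|\xi_k-\xi_l|<N\epsilon/4$.

Join every even $l\le K$ to $1$, and every odd $k$ with $3\le k\le K$ to $2$. This gives a spanning tree of $\{1,\dots,K\}$ whose edges are of the above type. On a tree, any demands that sum to zero can be met by edge transfers. So we can fix $(N,\beta,B)$ on each edge, omitting edges that need no transfer, such that the net inflow $\Phi_k$ of the flows \eqref{eq:mix} into $k$ satisfies
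\begin{equation}\label{eq:share}
P_k+\avg{\Phi_k\dot\xi_k}=W/K,\qquad k=1,\dots,K .
\end{equation}
We also fix constants $\bar\theta_k$ with $\bar\theta_k-\bar\theta_l=N\beta$ on each of these edges.

\emph{Step 3: The network.} Take machines $1,\dots,K$, where machine $k$ has inertia $M+\tilde m_k$ and damping $d_k$, to be determined. Take also a reference machine $r$ with inertia $1/\eta$ and damping $1$. Connect the ends of each edge of Step~2 by a chain with its $N$ and $B$.

A \emph{spring} of stiffness $w$ is a chain of $N'$ lines of weight $N'w$. By Lemma~\ref{lem:chain}, for end angles bounded in $C^1$, its end flows approach $w$ times the difference of the end angles as $N'\to\infty$ and then $\eta\to0$. Connect machine $k$ to $r$ by a spring of stiffness $M\nu_k^2$, and to bus $0$ by a spring of stiffness $h/K$. We seek a solution
\[
\theta_0=\Theta+z_0,\qquad\theta_k=\bar\theta_k+\xi_k+z_k,\qquad\theta_r=z_r,
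\]
with $z$ in the closed convex set $\mathcal Z$ of zero-mean $T$-periodic $C^1$ functions such that
\[
\|z_0\|_{C^1}\le\gamma,\qquad\|z_k\|_{C^1}\le M^{-1/2},\qquad\|z_r\|_{C^1}\le\eta^{1/2}.
\]
The constants are chosen in the order $\gamma,h,M,N',\eta$. We write $o(1)$ for a term that, for fixed $\gamma$ and $h$, becomes arbitrarily small, uniformly in $t$ and $z\in\mathcal Z$, when $M$, then $N'$, then $1/\eta$ are taken large.

Lemma~\ref{lem:chain} solves the equations inside the chains and makes all end flows continuous functions of $z$. The remaining equations are
\begin{align}
m\ddot z_0+d\dot z_0+hz_0&\doteq-q(z_0)+F_0(z),\label{eq:z0}\\
(M+\tilde m_k)(\ddot\xi_k+\ddot z_k)+d_k(\dot\xi_k+\dot z_k)+M\nu_k^2(\xi_k+z_k)&\doteq F_k(z),\label{eq:zk}\\
\eta^{-1}\ddot z_r+\dot z_r&\doteq F_r(z).\label{eq:zr}
\end{align}
Here $F_0,F_k,F_r$ are continuous in $z$, the term $F_r$ is bounded independently of $\eta$, and
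\begin{equation}\label{eq:F}
F_0=o(1),\qquad F_k=\frac hK(\Theta+z_0-\xi_k)+\Phi_k+o(1).
\end{equation}

\emph{Step 4: A fixed point.} By continuity of $\mathcal X$, we can choose $\gamma\le1$, as small as we like, such that $\|z_0\|_{C^1}\le\gamma$ implies
\begin{equation}\label{eq:gamma}
-\avg{q(z_0)\dot\xi_k}+m\avg{\dot z_0\ddot\xi_k}-d\avg{\dot z_0\dot\xi_k}\ge KP_k-W/2,\qquad k=1,\dots,K.
\end{equation}
Given $z\in\mathcal Z$, evaluate the right-hand sides of \eqref{eq:z0}--\eqref{eq:zr}, and define a new zero-mean $z$ by solving the resulting linear equations as follows.

In \eqref{eq:z0}, the function $q(z_0)$ is bounded in $C^1$ independently of $h$. By Fourier series and the Cauchy--Schwarz inequality, the $C^1$ norm of the response to it is at most a constant times
\[
\Bigl(\sum_{\ell\ge1}\frac1{(h-m\nu_\ell^2)^2+d^2\nu_\ell^2}\Bigr)^{1/2}.
\]
This tends to zero as $h\to\infty$, by dominated convergence. Fix $h$ so that the response has norm at most $\gamma/2$. The response to $F_0$ is $o(1)$ in $C^1$, so the new $z_0$ has norm at most $\gamma$.

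In \eqref{eq:zk}, we give the new $z_k$ no $k$th harmonic. Since $\ddot\xi_k=-\nu_k^2\xi_k$, the $k$th harmonic of the equation then holds with
\begin{equation}\label{eq:md}
\tilde m_k:=\frac{\avg{F_k\ddot\xi_k}}{\avg{\ddot\xi_k^{\,2}}},\qquad d_k:=\frac{\avg{F_k\dot\xi_k}}{\avg{\dot\xi_k^{\,2}}}.
\end{equation}
By \eqref{eq:F}, these numbers are bounded independently of $M$. For each harmonic $\ell\ge1$ with $\ell\ne k$, we divide by a complex number with real part $M(\nu_k^2-\nu_\ell^2)-\tilde m_k\nu_\ell^2$. For large $M$, its modulus is at least a constant times $M\ell^2$. So the new $z_k$ is $O(1/M)$ in the Sobolev space $H^2$, and hence in $C^1$. Likewise, \eqref{eq:zr} gives a new $z_r$ that is $O(\eta)$ in $H^2$.

We have defined a continuous map of $\mathcal Z$ into itself. Its image is bounded in $H^2$, so it is relatively compact in $C^1$. By Schauder's theorem, the map has a fixed point. At this point, we fix the machine parameters by \eqref{eq:md} and choose the injections to supply the additive constants. The result is an exact periodic solution of the network equations.

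\emph{Step 5: The machines are physical.} For large $M$, all inertias are positive. To check the dampings, multiply \eqref{eq:z0} by $\dot\xi_k$, average, and use \eqref{eq:gamma}. This gives
\[
h\avg{z_0\dot\xi_k}\ge KP_k-W/2+o(1).
\]
Since $\avg{\Theta\dot\xi_k}=\avg{\xi_k\dot\xi_k}=0$, equations \eqref{eq:F} and \eqref{eq:share} yield
\[
\avg{F_k\dot\xi_k}\ge P_k-\frac W{2K}+\avg{\Phi_k\dot\xi_k}+o(1)=\frac W{2K}+o(1)>0 .
\]
Hence $d_k>0$, and the network is a host network. The line angles have modulus $o(1)$ on the springs and at most $3\epsilon/4+o(1)$ on the other chains. Also $|\omega_0-\omega^\circ|\le\gamma$, so for small $\gamma$ the frequency $\omega_0$ is nonconstant and as close to the target as required.

Finally, any further device can be tied to $r$ by a spring of stiffness $h$. Its equation is \eqref{eq:z0} with its own $m$, $d$, $\mathcal X$ and with $\Theta=0$, and is treated in the same way. It only adds a bounded term to $F_r$, so the rest of the proof is unchanged.
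\end{proof}

\begin{rem}[Governors are devices]\label{rem:gov}
A bus \eqref{eq:bus}--\eqref{eq:gov} satisfies Definition~\ref{def:device} with $\chi=cx$. A periodic $x$ exists because the interval spanned by the values of $\phi(\omega(t))$ is invariant. The distance between two solutions is nonincreasing, so two periodic solutions differ by a constant $\delta$, and $g(e)=g(e-\delta)$ throughout. As $g(e)$ has zero mean, $e$ vanishes somewhere, which forces $\delta=0$. The ramp limits give the $C^1$ bound. Continuity of $\mathcal X$ follows from uniqueness and the Arzel\`a--Ascoli theorem.
\end{rem}

We now make the requirement explicit for these buses.

\begin{thm}[Sharp plug-and-play condition]\label{thm:sharp}
Consider \eqref{eq:bus}, \eqref{eq:gov}, and \eqref{eq:ac}, under \eqref{eq:small}.
\begin{itemize}
\item[(i)] Suppose that every bus with $c_i\ne0$ satisfies
\begin{equation}\label{eq:sharp}
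\kappa_ic_i^2<4d_i(d_i+c_i).
\end{equation}
Then, on every network and for all constant injections, every trajectory that keeps synchronism settles.
\item[(ii)] Suppose that a bus satisfies $\kappa c^2>4d(d+c)$ and that $\phi(\omega)-\omega$ is bounded, as it is for a deadband. Then, for every $\epsilon>0$, the bus has an oscillation with all $|\theta_{ij}|<\epsilon$ on some host network. The same holds if $\phi$ is clipped by sufficiently wide headroom limits, and if the network must contain given further generators and inverters.
\end{itemize}
For $\kappa_i=1$, condition \eqref{eq:sharp} reads $3-2\sqrt2<(d_i+c_i)/d_i<3+2\sqrt2$.
\end{thm}

\begin{proof}
(i) Fix a bus with $c_i\ne0$. Choose $d\in(0,d_i)$ with $\kappa_ic_i^2\le4d(d+c_i)$, and omit the index $i$ on the other quantities. Put
\[
w:=\omega-\omega^*,\qquad y:=x-\phi(\omega^*),\qquad v:=\phi(\omega)-\phi(\omega^*).
\]
Then $v$ lies between $0$ and $w$, and $\dot y=g(v-y)$. Define $S$ by $S(0)=0$ and
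\[
S'(y):=\pm\max\Bigl\{\tau(2d+c)|y|,\ \frac{c^2y^2}{4dR^{\mp}}\Bigr\}\qquad\text{for }\pm y\ge0 .
\]
The function $S$ is $C^1$, nonnegative, and radially unbounded. We claim that
\begin{equation}\label{eq:S}
S'(y)\,\dot y\le\Pi:=dw^2+cwy .
\end{equation}
This is clear for $y=0$, and by symmetry it suffices to treat $y>0$. We use three lower bounds on $\Pi$:
\begin{itemize}
\item[(a)] $\Pi\ge-c^2y^2/(4d)$, by completing the square.
\item[(b)] $\Pi\ge(2d+c)y(v-y)$. The bound is affine in $v$, so we check the endpoints. For $v=w$, the difference of the two sides is $d(w-y)^2+(d+c)y^2\ge0$. For $v=0$, the bound follows from (a) and $c^2/(4d)\le d+c$.
\item[(c)] If $\dot y>0$, then $\Pi\ge(d+c)y^2\ge\kappa c^2y^2/(4d)$. Indeed, $w\ge v>y$ in this case, and $\Pi-(d+c)y^2=(w-y)\bigl(dw+(d+c)y\bigr)$.
\end{itemize}
If $\dot y\le0$, then $\dot y$ equals $-R^-$ or $(v-y)/\tau$, and \eqref{eq:S} follows from (a) or (b), respectively. If $\dot y>0$, then $\dot y\le(v-y)/\tau$ and $\dot y\le\kappa R^-$. Hence
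\[
S'(y)\dot y\le\max\{(2d+c)y(v-y),\ \kappa c^2y^2/(4d)\}\le\Pi
\]
by (b) and (c). This proves \eqref{eq:S}.

Let $\tilde p_i:=p_i-d_i\omega^*-c_i\phi_i(\omega^*)$. These numbers sum to zero by \eqref{eq:sync}, so
\[
U(\theta):=-\sum_{\{i,j\}\in\mathcal E}B_{ij}\cos\theta_{ij}-\sum_i\tilde p_i\theta_i
\]
depends only on the line angles. By \eqref{eq:bus} and \eqref{eq:S}, the function
\begin{equation}\label{eq:V}
V:=\tfrac12\sum_im_iw_i^2+U(\theta)+\sum_{c_i\ne0}S_i(y_i)
\end{equation}
satisfies $\dot V\le-\delta\sum_iw_i^2$ for some $\delta>0$. Along a trajectory that keeps synchronism, $U$ is bounded. Hence each $w_i$ is square integrable, and each $y_i$ and $m_iw_i^2$ is bounded. Equation \eqref{eq:bus}, differentiated once at load buses, then shows that all $w_i$ and $\dot w_i$ are bounded. Barbalat's lemma gives $w_i\to0$.

(ii) By Theorem~\ref{thm:converse} and Remark~\ref{rem:gov}, it suffices to find a continuous periodic input with $J<0$. By symmetry, assume $R^+=\kappa R^-$. Put $\omega_{\mathrm s}:=\tau R^++\sup_\omega|\phi(\omega)-\omega|$. Let $x$ rise from $0$ to a height $X$ at rate $R^+$, fall back to $0$ at rate $R^-$, and then rest until time $T$. Take
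\[
\omega:=\begin{cases}x+\omega_{\mathrm s}&\text{while }x\text{ rises},\\
-\dfrac{c}{2d}\,x-\omega_{\mathrm s}&\text{while }x\text{ falls},\\
0&\text{at rest}.\end{cases}
\]
During the rise, $\phi(\omega)-x\ge\tau R^+$. During the fall, $\phi(\omega)-x\le-\tau R^-$, because $2d+c>0$. So $x$ is a periodic solution of \eqref{eq:gov} for this input. It is the only one, by the argument of Remark~\ref{rem:gov} applied to the rest interval. Direct integration gives
\[
\int_0^T\omega\,(d\omega+cx)\,dt=\frac{X^3}{3}\Bigl(\frac{d+c}{R^+}-\frac{c^2}{4dR^-}\Bigr)+O(X^2),
\]
which is negative for large $X$ and does not depend on $T$. Subtracting $\avg\omega$ from the first factor changes the integral by $O(1/T)$. Thus $J<0$ for large $T$.

This input has jumps, but its Fej\'er means are continuous and converge to it boundedly and almost everywhere. By the Arzel\`a--Ascoli theorem and uniqueness, their periodic responses converge uniformly to $x$. So one of them has $J<0$. The resulting oscillation is bounded, so clipping $\phi$ outside a wide enough range does not affect it.
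\end{proof}

\begin{rem}[Region of attraction]
Under \eqref{eq:sharp}, the energy function method applies with \eqref{eq:V}. Suppose that a trajectory starts with all $|\theta_{ij}|<\pi/2$ and with $V$ below the minimum of $U$ on the boundary of that set. Since $U\le V$, it never reaches the boundary, and so it settles.
\end{rem}

\begin{rem}[Limits on the allocation of resources]
The first-order shape does not depend on where the cancellation is located, but the plug-and-play guarantee does. Let $\kappa=1$. An inverter at its own bus satisfies \eqref{eq:sharp} exactly when $d_i>\frac{1+\sqrt2}{2}\rho_i$. A generator alone satisfies it exactly when $d_i>\frac{\sqrt2-1}{2}r_{\mathrm t,i}^{-1}$. For a generator covered by Theorem~\ref{thm:sharp}(ii), inverters at other buses cannot restore the guarantee. An inverter at the same bus can. If it cancels a fraction $\zeta\in[0,1]$ of the governor and adds the damping $\zeta r_{\mathrm t,i}^{-1}$, then \eqref{eq:sharp} becomes
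\[
\zeta>(3-2\sqrt2)(1+d_ir_{\mathrm t,i})-d_ir_{\mathrm t,i},
\]
where $d_i$ is the damping of the generator itself. A local share of $3-2\sqrt2\approx17.2\%$ is therefore always enough.
\end{rem}

The line angles in Theorem~\ref{thm:sharp}(ii) are arbitrarily small, so one might expect the same oscillations under linearized flows. They do not occur.

\begin{thm}[Global stability under linearized flows]\label{thm:linear}
Consider \eqref{eq:bus}, \eqref{eq:gov}, and \eqref{eq:dc}. If \eqref{eq:small} holds, then, on every network and for all constant injections, every trajectory keeps synchronism and settles.
\end{thm}

\begin{proof}
By \eqref{eq:E}, $E$ is bounded and $\dot\omega$ is square integrable. So the differences $\omega_i-\omega_j$ and the terms $m_i\dot\omega_i$ are bounded. Since $H_i\ge G_i$ and $G_i$ is radially unbounded in $e_i=\phi_i(\omega_i)-x_i$, each $e_i$ is bounded too. Summing \eqref{eq:bus} shows that $\sum_i(d_i\omega_i+c_i\phi_i(\omega_i))$ is bounded. Each summand has slope at least $\underline d_i$, so $\omega$ is bounded, and hence so is $x$. By \eqref{eq:bus}, $L_{\mathrm B}\theta$ is bounded, so the trajectory keeps synchronism.

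Because $\dot\omega$ is square integrable, the frequencies are constant along every trajectory in the limit set. They are also equal there, since the line angles are bounded. By \eqref{eq:bus}, each $x_i$ is then constant, so $x_i=\phi_i(\omega_i)$. By \eqref{eq:sync}, the common frequency is $\omega^*$.
\end{proof}

\begin{rem}[Scope of the converse]
By Theorem~\ref{thm:linear}, Theorem~\ref{thm:converse} is false for linearized networks, which cannot move work between harmonics. The host networks that we construct have long chains and heavy, lightly damped machines. We do not claim that their oscillations are attracting, or that they occur in an existing grid. They show that any large-signal guarantee for a device that is not cyclically passive must use information about the rest of the network, and that a bound on the line angles is not enough.
\end{rem}

\section{Numerical Illustrations}

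In this section, we evaluate the conditions for typical parameters; no simulation is involved. We take $\kappa=1$, a generator damping of $1$ p.u.\ as in~\cite{source}, and $5\%$ droop, so that $r_{\mathrm t}^{-1}=20$ p.u.

\begin{center}
\begin{tabular}{lrrrrc}
\hline
Bus & $d$ & $c$ & $c^2$ & $4d(d+c)$ & \eqref{eq:sharp} holds\\
\hline
Generator alone & 1 & 20 & 400 & 84 & no\\
Remote inverter, $\rho=20$ & 21 & $-20$ & 400 & 84 & no\\
Generator with local inverter, $\zeta=0.15$ & 4 & 17 & 289 & 336 & yes\\
Remote inverter, $\rho=17$ & 21 & $-17$ & 289 & 336 & yes\\
\hline
\end{tabular}
\end{center}

The first two rows follow the tuning rule in the simulations of~\cite{source}, which contain no ramp limits. These buses are globally stable on every linearized network. With ramp limits and wide enough headroom, each of them oscillates on some lossless network. The last two rows move $15\%$ of the cancellation to the generator bus. Assumption~\ref{ass:match} still holds, and every trajectory that keeps synchronism now settles, on any lossless network of such buses, machines, and loads.

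\section{Conclusions and Future Work}

On lossless networks with fixed voltage magnitudes, cyclic passivity is necessary and sufficient for a device to be free of oscillations wherever it is connected. For first-order ramp-limited governors and the inverters that cancel them, the corresponding condition is $\kappa c^2<4d(d+c)$, and it is sharp when the headroom is wide enough. Frequency shaping can meet this condition while retaining its first-order response on tightly-connected networks.

Three questions remain open: (i) whether the oscillations can always be made attracting; (ii) how far the threshold relaxes for a given headroom or a given bound on the network size; and (iii) what replaces it for higher-order turbines, lossy lines, and varying voltages.

\end{document}
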